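# Independent Factors and the Tail Order

Claude

*Autonomous unpublished manuscript*

## An Exact Criterion, a Lower Bound, and Counterexamples for Bounded Losses

### Abstract

The thesis [Bür21] showed that dominance on a right tail is sufficient, but not necessary, for two loss distributions to be comparable in the *tail order*, which compares moments of large order. The tail order does not change when both losses are multiplied by a common independent factor. The sufficient condition can therefore be widened by applying it after such a multiplication.

This paper determines how far this goes for distributions with bounded support in $[1,\infty)$. It gives a necessary and sufficient condition for a *bounded* factor to exist, in the form of a potential-theoretic inequality for the difference $F$ of the complex moments. If $F$ is eventually positive on the real axis and has no non-real zeros in a sector around the positive half-axis, a bounded factor exists. A lower bound shows that no region of sublinear height can replace the sector. In particular, there are smooth densities whose moments of all positive real orders are strictly ordered, but whose distribution functions cross infinitely often after multiplication by any bounded factor. Unbounded factors exist for these pairs, but their moments can be forced to eventually exceed any given sequence.

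The same method characterizes when a bounded factor makes two such distributions comparable in the usual stochastic order, with no assumption on the endpoints of their supports.

# 1 Introduction

In a distribution-valued game the outcomes are probability distributions, and the players need a stochastic order to compare them. The tail order of [RKS16] regards one loss as smaller than another if its moments are eventually smaller. It is meant to say that the worst outcomes are less likely. One direction of this interpretation is correct: if one distribution dominates the other on a right tail, then its moments eventually dominate [Bür21, Theorem 4.16]. The other direction fails, because the densities and distribution functions of comparable distributions can alternate [Bür21, Examples 4.22 and 4.23].

There is a natural way to attempt a repair. Suppose both losses are multiplied by the same independent random quantity, such as an exchange rate. Both $k$-th moments are then multiplied by the same number, so the tail order is unaffected. The densities are averaged, however, and their oscillations may disappear. One may hope that eventual dominance of the moments always becomes visible as tail dominance after a suitable multiplication.

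If the factor may be unbounded, this is true precisely when the moments of all large *real* orders dominate. But the tail order was introduced for bounded losses, and only a bounded factor keeps us in that class. For bounded factors we will see that the answer depends on the moments of *complex* order.

The main result is an exact criterion for the existence of a bounded factor (Theorem 3.6). Its counterpart for the usual stochastic order also bounds the least possible spread of the factor from both sides (Theorem 3.7). Both concern distributions with bounded support in $[1,\infty)$, and both are proved in Section 4. Section 5 gives a lower bound and a sufficient condition in terms of the zeros of the moment difference, and uses them to construct counterexamples. Section 2 collects the tools.

### Related Work

Closest to this work is [BEW22], which continues [Bür21]. It weakens the sufficient condition to dominance of the distribution functions on a tail (Proposition 7), and shows that this is still not necessary (Theorem 13). The paper [Ras+21] avoids the difficulty by restricting to piecewise polynomial densities. Bounded factors cover the condition of [BEW22] and all its iterated integrals (Remark 3.3), so our counterexamples defeat all of these conditions at once.

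After taking logarithms, a factor becomes independent additive noise, also called a *catalyst*. For the usual stochastic order, unbounded catalysts are treated in [PST20]. Bounded catalysts are known to exist when the normalized cumulant generating functions are strictly ordered on $[-\infty,\infty]$; see [AN09], [Fri20] and [MPST24]. Strictness at $\pm\infty$ means that the two maxima differ and the two minima differ. This excludes the case of interest for the tail order, where the maxima agree. An exact criterion is known for the related majorization problem for finite probability vectors [Tur07]. We know of no earlier criterion that covers arbitrary bounded distributions.

Several ideas come from analysis. Making a function non-negative by convolution is studied in [DE78]. The use of a kernel whose logarithmic slope varies slowly is in the spirit of that paper and of [MPST24]. The principle that an inequality $|S(z)|\le S(\operatorname{Re}z)$ is asymptotically the only constraint imposed by positivity appears, for polynomials, in [BE15]. Zero sets of Laplace transforms of positive measures that avoid a sector are studied in [KV04]. Replacing an entire multiplier by a subharmonic one and then dualizing is familiar from work on the Beurling–Malliavin theorem [Koo92], [CR97]. The products in our examples are of the type used in [LK71].

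# 2 Mathematical Preliminaries: Moments and Complex Analysis

We write $\mathcal D_b$ for the probability distributions with bounded support in $[1,\infty)$, and $\mathcal M$ for the distributions on $[1,\infty)$ with moments of all orders. Throughout, $z=x+iy$ is a complex variable and $dA$ is area measure. For $P\in\mathcal M$ let $m_z(P)=\int u^z\,dP(u)$.

The tail order $P\preccurlyeq_{\rm tail}Q$ means that $m_k(P)\le m_k(Q)$ for all large integers $k$. The usual stochastic order $P\preccurlyeq_{\rm st}Q$ means that $P((u,\infty))\le Q((u,\infty))$ for all $u$. We write $P\odot R$ for the distribution of a product of independent variables with distributions $P$ and $R$.

The *transform* of a finite real signed measure $\sigma$ is $\hat\sigma(z)=\int e^{zt}\,d\sigma(t)$. Its *width* $\operatorname{wd}(\sigma)$ is the diameter of its support. If $\sigma\geq0$, then $|\hat\sigma(z)|\le\hat\sigma(x)$. For a convex function $L$, we regard $L''$ as a measure.

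We use the following standard facts (see [Hör90], [Ran95]).

* *Three lines theorem.* Let $u$ be subharmonic on a vertical strip and bounded above on closed substrips of finite width. If $x\mapsto\sup_yu(x+iy)$ is finite, then it is convex.
* *Paley–Wiener–Schwartz theorem.* An entire function bounded by $Ce^{\max(\alpha x,\beta x)}$, where $\alpha\le\beta$, is the transform of a generalized function supported in $[\alpha,\beta]$.
* *Titchmarsh's theorem.* For non-zero compactly supported $\sigma,\tau$, we have $\max\operatorname{supp}(\sigma*\tau)=\max\operatorname{supp}\sigma+\max\operatorname{supp}\tau$.

We also need the Ohsawa–Takegoshi extension theorem, for a point in the plane.

**Theorem 2.1** ([Ohs88])**.** There is an absolute constant $C_0$ with the following property. Let $u$ be subharmonic on $\mathbb C$, let $u(a)>-\infty$, and let $\rho>0$. Then there is an entire function $f$ with $f(a)=1$ and
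$$\int_{\mathbb C}|f|^2e^{-u}\Bigl(1+\frac{|z-a|^2}{\rho^2}\Bigr)^{-2}dA\le C_0\,\rho^2e^{-u(a)}.$$

The next lemma provides a scale on which a convex function with bounded slopes is almost affine.

**Lemma 2.2.** Let $w$ be a measure on $\mathbb R$ of total mass $W\in(0,\infty)$. There is a $1$-Lipschitz function $r:\mathbb R\to[1/W,\infty)$ with $\int r^{-2}dx\le16W$ and the following property. If $L$ is convex, $L''\le w$, and $m$ is a subgradient of $L$ at $x$, then
$$L(\xi)\le L(x)+m(\xi-x)+1\qquad\text{for }|\xi-x|<r(x).\tag{2.1}$$

*Proof.* Call a compact interval $I$ *heavy* if $|I|\,w(I)\ge2$. Let $r(x)$ be the least $\rho$ for which $[x-\rho,x+\rho]$ is heavy. Then $r\ge1/W$. An interval containing a heavy interval is heavy, so $r$ is $1$-Lipschitz. If $\rho=|\xi-x|<r(x)$, then $L(\xi)-L(x)-m(\xi-x)\le\rho\,w([x-\rho,x+\rho])<1$.

Sort the heavy intervals into classes $2^k\le|I|<2^{k+1}$. Starting with the lowest non-empty class, choose in each class a maximal family of intervals that are disjoint from each other and from those already chosen. Every heavy interval meets a chosen interval that is at most twice as long. Hence for each $x$ some chosen $I$ satisfies $r(x)\ge\max(|I|/4,\operatorname{dist}(x,I))$. Summing over the chosen intervals gives
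$$\int r^{-2}dx\le\sum_I\frac{32}{|I|}\le16\sum_Iw(I)\le16W.\qquad\square$$

# 3 Independent Factors

## 3.1 Definition and Basic Properties

Fix distinct $P,Q\in\mathcal D_b$.

**Definition 3.1** (Factor)**.** A distribution $R\in\mathcal M$ is a *factor for* $(P,Q)$ if, for some $u_0$, the restriction of $Q\odot R-P\odot R$ to $[u_0,\infty)$ is a non-negative, non-zero measure. It is a *bounded factor* if $R\in\mathcal D_b$.

This says that $P\odot R$ and $Q\odot R$ satisfy the hypothesis of [Bür21, Theorem 4.16]. Let $\mu$ and $\nu$ be the images of $Q-P$ and $R$ under the logarithm, and put
$$F(z)=\hat\mu(z)=m_z(Q)-m_z(P).$$
Then $R$ is a factor if and only if $\mu*\nu$ is non-negative and non-zero on some interval $[t_0,\infty)$. Translating $\nu$ or multiplying it by a positive constant does not affect this property.

**Lemma 3.2.** If $R$ is a factor, then for all large $x$ and all $y$,
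$$F(x)>0\qquad\text{and}\qquad|F(z)\hat\nu(z)|\le2F(x)\hat\nu(x).\tag{3.1}$$
In particular, $P\prec_{\rm tail}Q$.

*Proof.* Let $\sigma_1$ and $\sigma_0$ be the restrictions of $\mu*\nu$ to $[t_0,\infty)$ and to its complement. For $x\ge0$ we have $|\hat\sigma_1(z)|\le\hat\sigma_1(x)$ and $\hat\sigma_1(x)\ge\sigma_1(\mathbb R)e^{t_0x}$. By dominated convergence, $\sup_y|\hat\sigma_0(z)|=o(e^{t_0x})$ as $x\to\infty$. Since $F\hat\nu=\hat\sigma_0+\hat\sigma_1$, the claim follows. $\square$

**Remark 3.3.** Weaker kinds of tail dominance lead to the same notion. Let $R\in\mathcal D_b$ and $n\in\mathbb N_0$, and suppose that
$$T_n(u)=\int_{(u,\infty)}(\xi-u)^n\,d(Q\odot R-P\odot R)(\xi)$$
is non-negative and not identically zero on some $[u_0,\infty)$, $u_0>0$. For $n=0$ this is dominance of the distribution functions on a tail.

We have $T_n(e^t)=e^{nt}(\mu*\nu*k)(t)$ with $k(s)=(e^{-s}-1)^n\mathbf 1_{s<0}$. For $t\ge\log u_0$, only the values of $k$ on a bounded interval matter. After truncating $k$, the measure $\nu*k$ yields a bounded factor.

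Consequently, if $F(x)>0$ for large $x$ and no bounded factor exists, then every $T_n$ changes sign infinitely often, for every $R\in\mathcal D_b$. Indeed, a final negative sign would give a factor for $(Q,P)$, contrary to Lemma 3.2.

Without the boundedness requirement, the question has a short answer.

**Theorem 3.4.** A factor for $(P,Q)$ exists if and only if $F(x)>0$ for all large real $x$.

*Proof.* Necessity is Lemma 3.2. Conversely, let $F>0$ on $[x_0,\infty)$ with $x_0>0$, and let $\operatorname{supp}\mu\subseteq[0,\beta]$. Put $\theta(x)=F(x)/\int e^{xs}\,d|\mu|(s)$. Choose a non-decreasing sequence $l_0,l_1,\ldots\ge\beta$ with $\beta^2/l_j<\min_{[x_0,\,x_0+j+2]}\theta$.

Let $g$ be a convex function on $[0,\infty)$ whose derivative increases linearly from $x_0+j$ to $x_0+j+1$ on consecutive intervals of lengths $l_j$. Take $t\ge\beta$ and $x=g'(t)$. For $0\le s\le\beta$, the remainder $d(s)=g(t-s)-g(t)+xs$ satisfies
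$$0\le d(s)\le\beta\bigl(g'(t)-g'(t-\beta)\bigr)<\theta(x).$$
Therefore
$$e^{g(t)}\int e^{-g(t-s)}d\mu(s)=\int e^{xs}e^{-d(s)}d\mu(s)>F(x)-\theta(x)\int e^{xs}d|\mu|(s)=0.$$
Since $g'\to\infty$, the density proportional to $e^{-g}$ has all exponential moments. It defines a factor. $\square$

## 3.2 Can the Factor Be Chosen Bounded?

By (3.1), a factor has to compensate for any excess of $|F(z)|$ over $2F(x)$. The next definition measures how hard this is.

**Definition 3.5.** Let $x_0\in[-\infty,\infty)$ and $H=\{z:x>x_0\}$. A *test function* is a non-negative $\varphi\in C_c^\infty(H)$ such that
$$\Delta\varphi\ge0\ \text{ on }\{y\ge0\},\qquad\int_0^\infty\varphi(x+iy)\,dy\le1\ \text{ for all }x.$$
For an entire function $F$ that is positive on $(x_0,\infty)$, put
$$\Omega_F(z)=\log^+\frac{|F(z)|}{2F(x)},\qquad\Lambda_{x_0}(F)=\sup_\varphi\int_{y>0}\Omega_F\,\Delta\varphi\,dA,$$
where the supremum is over all test functions.

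The function $\Omega_F$ is continuous on $H$, even in $y$, and zero near the real axis.

**Theorem 3.6.** For distinct $P,Q\in\mathcal D_b$, the following are equivalent.

1. There is a bounded factor for $(P,Q)$.
2. For some real $x_0$, we have $F>0$ on $(x_0,\infty)$ and $\Lambda_{x_0}(F)<\infty$.
3. For some real $x_0$, we have $F>0$ on $(x_0,\infty)$, and there is a subharmonic function $v$ on $H$ that is finite on $(x_0,\infty)$, has $\limsup_{x\to\infty}v(x)/x<\infty$, and satisfies
$$v(z)+\Omega_F(z)\le v(x)\qquad(z\in H).\tag{3.2}$$

For the usual stochastic order, the same quantity also controls the size of the factor. Note that $F(z)/z$ is entire, since $F(0)=0$.

**Theorem 3.7.** Let $P\ne Q$ be supported in a bounded interval $[a,b]\subseteq[1,\infty)$, and let $F_1(z)=F(z)/z$. There is an $R\in\mathcal D_b$ with $P\odot R\preccurlyeq_{\rm st}Q\odot R$ if and only if $F_1>0$ on $\mathbb R$ and $\Lambda:=\Lambda_{-\infty}(F_1)<\infty$. In that case,
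$$\Lambda\;\le\;\inf_R\,\log\frac{\max\operatorname{supp}R}{\min\operatorname{supp}R}\;\le\;C\Bigl(\Lambda+\log\frac ba\Bigr),$$
where the infimum is over all such $R$ and $C$ is an absolute constant.

# 4 Proof of the Criterion

The proof has four steps. We first show that a factor bounds $\Lambda$, and then that a bound on $\Lambda$ produces a subharmonic function satisfying (3.2). Next we show that an inequality $|\hat\sigma(z)|\le A\hat\sigma(x)$ is enough to make $\sigma$ non-negative by convolution. Finally, a Bergman kernel converts the subharmonic function into a transform to which this applies.

## 4.1 Necessity and Duality

In this subsection $F$ is entire and positive on $J=(x_0,\infty)$, where $x_0=-\infty$ is allowed. We abbreviate $\Omega=\Omega_F$ and $\Lambda=\Lambda_{x_0}(F)$.

**Lemma 4.1.** Let $\nu$ be a compactly supported probability measure with $|F(z)\hat\nu(z)|\le2F(x)\hat\nu(x)$ on $H$. Then $\Lambda\le\operatorname{wd}(\nu)$.

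*Proof.* The function $\psi(z)=\log\hat\nu(x)-\log|\hat\nu(z)|$ satisfies $\psi\ge\Omega$. It is smooth near the real axis, and both $\psi$ and $\partial_y\psi$ vanish on that axis. So Green's formula on $\{y>0\}$ has no boundary terms. Since $\log|\hat\nu|$ is subharmonic, $\Delta\psi\le(\log\hat\nu)''(x)$. For every test function we get
$$\int_{y>0}\Omega\,\Delta\varphi\,dA\le\int_{y>0}\psi\,\Delta\varphi\,dA\le\int_{y>0}\varphi\,(\log\hat\nu)''(x)\,dA\le\operatorname{wd}(\nu).$$
The last step uses that $(\log\hat\nu)'$ is non-decreasing, with values in the convex hull of $\operatorname{supp}\nu$. $\square$

**Lemma 4.2.** If $\Lambda<\infty$, there is a subharmonic function $v$ on $H$ satisfying (3.2) whose restriction to $J$ is finite and convex, with $v''(J)\le2\Lambda$.

*Proof.* Write $T\varphi(x)=\int_0^\infty\varphi(x+iy)\,dy$. For real $f\in C_c^\infty(H)$ and $h\in C_c^\infty(J)$, define
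$$p(f,h)=\inf_\varphi\Bigl(\Lambda\sup_J(T\varphi-h)-\int_{y>0}\Omega\,(\Delta\varphi-f)\,dA\Bigr).$$
Here $\varphi$ ranges over the non-negative functions in $C_c^\infty(H)$ with $\Delta\varphi\ge f$ on $\{y\ge0\}$.

Such functions exist. Take an open disc centred on the real axis that contains $\operatorname{supp}f$ and whose closure lies in $H$. Let $\gamma$ be its Green function with a pole in $\{y<0\}$, extended by zero. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi''>0$ on $(0,\infty)$. Then $\Delta\chi(\gamma)=\chi''(\gamma)|\nabla\gamma|^2>0$ on the punctured disc. A large multiple of $\chi(\gamma)$, cut off near the pole, is admissible.

The definition of $\Lambda$ gives $p(0,0)=0$. Adding admissible functions shows that $p$ is subadditive, and hence finite everywhere. It is also positively homogeneous. By the Hahn–Banach theorem there are linear functionals $\psi,w$ with $\psi(f)-w(h)\le p(f,h)$. We draw three conclusions.

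* If $f\le0$ on $\{y\ge0\}$, the choice $\varphi=0$ gives $\psi(f)\le\int_{y>0}\Omega f\,dA$. So $\psi$ is a measure with $\psi\ge\Omega\mathbf 1_{y>0}\,dA$, and it vanishes on $\{y<0\}$.
* The choice $f=\varphi=0$ gives $w(h)\le\Lambda\sup h$ for all $h$. So $w$ is a non-negative measure of mass at most $\Lambda$.
* For every non-negative $\varphi\in C_c^\infty(H)$ we have $p(\Delta\varphi,T\varphi)\le0$. So $\psi(\Delta\varphi)\le w(T\varphi)$.

Let $V$ be convex on $J$ with $V''=w$. By the third conclusion, the generalized function $V(x)-\psi$ has non-negative Laplacian. It is therefore given by a subharmonic function $u$.

We have $u\le V(x)-\Omega\mathbf 1_{y>0}$ almost everywhere. The right side is continuous, so by the sub-mean value inequality this holds everywhere. On $\{y<0\}$ we have $u=V(x)$ almost everywhere, so upper semicontinuity gives $u(x)=V(x)$ on $J$. The function $v(z)=u(z)+u(\bar z)$ has the required properties. $\square$

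## 4.2 Construction of the Factor

**Lemma 4.3.** Let $\sigma\ne0$ be a compactly supported signed measure with $\operatorname{wd}(\sigma)\le W$, where $W>0$. Suppose that, for some $A\ge1$,
$$|\hat\sigma(z)|\le A\,\hat\sigma(x)\qquad(z\in\mathbb C).\tag{4.1}$$
Then $\sigma*n\ge0$ for some probability density $n$ of width at most $C_AW$, where $C_A$ depends only on $A$.

*Proof.* We choose a log-concave $n$ that is close to an exponential function on the scale that matters at each point.

Put $S=\hat\sigma$. It cannot vanish on a whole vertical line, so (4.1) gives $S>0$ on $\mathbb R$. The function $L(x)=\sup_y\log|S(x+iy)|$ is convex, and $L\le\log S+\log A$. Its limiting slopes $\alpha\le\beta$ lie in the convex hull of $\operatorname{supp}\sigma$, so $L''(\mathbb R)\le W$. By the Paley–Wiener–Schwartz theorem, $\operatorname{supp}\sigma\subseteq[\alpha,\beta]$. Apply Lemma 2.2 to a measure $w\ge L''$ of mass $W$ to obtain $r$.

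Let $\kappa\ge1$ be a constant to be chosen later, and let $G''=\kappa/r^2$. Then $G'$ maps $\mathbb R$ onto an open interval $I$ of length at most $16\kappa W$. Let $g$ be the convex function on $I$, determined up to a constant, with $g'(G'(\xi))=\xi$. Put $n=e^{-g}\mathbf 1_I$, and choose the constant so that $\int n=1$.

The convolution $\sigma*n$ vanishes outside the open interval $I+[\alpha,\beta]$. Every $t$ in this interval is a subgradient of $G+L$. So $t=\tau+m$, where $\tau=G'(x)$ and $m$ is a subgradient of $L$ at some point $x$. Write $\rho=r(x)$ and
$$D(u)=g(\tau+u)-g(\tau)-xu,\qquad k=e^{-D}\mathbf 1_{I-\tau}.$$
Then
$$(\sigma*n)(t)=e^{-g(\tau)-xm}\int k(m-s)\,e^{xs}\,d\sigma(s).\tag{4.2}$$

We first show that $k$ varies slowly. At $u=G'(\xi)-\tau$ we have $D'(u)=\xi-x$. Since $r$ is $1$-Lipschitz,
$$D(u)=\int_x^\xi(\eta-x)\,G''(\eta)\,d\eta\ge\kappa\,\vartheta\Bigl(\frac{|\xi-x|}\rho\Bigr),\qquad\vartheta(q)=\log(1+q)-\frac q{1+q}.$$
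Thus $k$ tends to zero at both ends of its support, and $|k'|\le\rho\,\varepsilon_\kappa$, where $\varepsilon_\kappa=\sup_{q>0}qe^{-\kappa\vartheta(q)}$. The function $\vartheta$ is positive and increasing on $(0,\infty)$, and $qe^{-\vartheta(q)}\le e$. Hence $\varepsilon_\kappa\to0$ as $\kappa\to\infty$. Since $k$ is unimodal with maximum $k(0)=1$, we have $\|k'\|_1=2$, and so
$$\|k'\|_2^2\le2\rho\,\varepsilon_\kappa.\tag{4.3}$$

Next consider $E(\zeta)=e^{-m\zeta}S(x+\zeta)/S(x)$. It satisfies $E(0)=1$, and by (2.1) it is bounded by $eA$ on $|\operatorname{Re}\zeta|<\rho$. The Schwarz lemma gives
$$|E(iy)-1|\le(eA+1)\min(1,|y|/\rho).\tag{4.4}$$

The function $k$ is Lipschitz with compact support, so Fourier inversion applies. It shows that the integral in (4.2) equals
$$\frac{S(x)}{2\pi}\int\hat k(iy)E(iy)\,dy=S(x)\Bigl(1+\frac1{2\pi}\int y\,\hat k(iy)\,\frac{E(iy)-1}y\,dy\Bigr).$$
By the Cauchy–Schwarz inequality, Plancherel's theorem, (4.3) and (4.4), the second term in the bracket has modulus at most $(eA+1)\sqrt{2\varepsilon_\kappa}$. This is less than $1$ for a $\kappa$ that depends only on $A$. With this choice, $(\sigma*n)(t)>0$. $\square$

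**Lemma 4.4.** Let $\mu$ be any compactly supported signed measure with $F=\hat\mu>0$ on $\mathbb R$. Let $v$ be subharmonic on $\mathbb C$, and finite and convex on $\mathbb R$. Assume that $v''(\mathbb R)+\operatorname{wd}(\mu)\le W$ for some $W\in(0,\infty)$, and that
$$|h(z)|\,e^{v(z)}\le A\,h(x)\,e^{v(x)}\qquad\text{for }z\in\mathbb C\text{ and }h\in\{1,F\}.\tag{4.5}$$
Then $\mu*\nu\ge0$ for some probability measure $\nu$ of width at most $C_A'W$, where $C_A'$ depends only on $A$.

*Proof.* The aim is to replace $e^v$ in (4.5) by the modulus of an entire function.

For $h\in\{1,F\}$ let $L_h(x)=\sup_y(\log|h|+v)(x+iy)$. This function is convex, and $L_h\le\log h+v+\log A$ on $\mathbb R$. Comparing slopes at $\pm\infty$ gives $L_h''(\mathbb R)\le W$. Apply Lemma 2.2 to a measure $w\ge L_1''+L_F''$ of mass $2W$ to obtain $r$. Put
$$G''=16/r^2,\qquad\Phi(z)=v(z)+G(x).$$
On $\mathbb R$, the function $\Phi$ is convex, and its slopes lie in an interval of length at most $513W$.

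Let $K(z,\zeta)$ be the reproducing kernel of the Hilbert space of entire functions $f$ with $\|f\|^2=\int|f|^2e^{-\Phi}dA<\infty$. Thus $K(z,z)=\sup_{\|f\|\le1}|f(z)|^2$.

*A lower bound on the real axis.* Let $a\in\mathbb R$ and $\rho=r(a)$. Then
$$\Delta\Bigl[2\log\Bigl(1+\frac{|z-a|^2}{\rho^2}\Bigr)\Bigr]=\frac{8\rho^2}{(\rho^2+|z-a|^2)^2}\le\frac{16}{(\rho+|z-a|)^2}\le G''(x).$$
So $\Phi-2\log(1+|z-a|^2/\rho^2)$ is subharmonic. Applying Theorem 2.1 to it gives
$$K(a,a)\ge\frac{e^{\Phi(a)}}{C_0\,r(a)^2}.\tag{4.6}$$

*An upper bound everywhere.* Fix $z$ and $h$. Let $\rho=r(x)$, and let $m$ be a subgradient of $\Psi=L_h+G$ at $x$. On $[x-\rho/2,x+\rho/2]$ we have $G''\le64/\rho^2$. Together with (2.1), this gives $\Psi(\xi)\le\Psi(x)+m(\xi-x)+9$ on that interval.

For $\|f\|\le1$, apply the sub-mean value inequality to $|h(\zeta)f(\zeta)^2e^{-m(\zeta-z)}|$ on the disc of radius $\rho/2$ around $z$. Since $|h(\zeta)|e^{\Phi(\zeta)}\le e^{\Psi(\operatorname{Re}\zeta)}$, we obtain
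$$|h(z)|\,K(z,z)\le\frac{4e^9}{\pi\rho^2}\,e^{\Psi(x)}\le\frac{4e^9A}\pi\cdot\frac{h(x)\,e^{\Phi(x)}}{r(x)^2}.\tag{4.7}$$

*The entire function.* The kernel is holomorphic in its first variable and antiholomorphic in its second. Hence
$$N(z)=K(z,\bar z)$$
is entire. It is positive on $\mathbb R$, and $|N(z)|^2\le K(z,z)K(\bar z,\bar z)$. As $|h(\bar z)|=|h(z)|$, the bounds (4.6) and (4.7) yield
$$|h(z)N(z)|\le A'\,h(x)N(x)\qquad(h\in\{1,F\}),$$
where $A'$ depends only on $A$.

Since $r$ is bounded below, (4.7) also gives $|N(z)|=O(e^{\Phi(x)})$. So $N$ is the transform of a real generalized function of width at most $513W$. Convolve it with a smooth probability density of width $W$, and call the resulting function $\sigma$. Both $\sigma$ and $\mu*\sigma$ satisfy (4.1) with constant $A'$, and both have width at most $515W$.

Lemma 4.3 gives densities $n_1,n_2$ with $\sigma*n_1\ge0$ and $\mu*\sigma*n_2\ge0$. Then $\nu=\sigma*n_1*n_2$ is non-negative, has mass $N(0)>0$, and satisfies $\mu*\nu\ge0$. Normalizing it completes the proof. $\square$

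## 4.3 Proofs of the Two Theorems

*Proof of Theorem 3.7.* Let $\mu_1$ have the density $t\mapsto\mu((t,\infty))$. Its width is at most $\log(b/a)$, and its transform is $F_1$. The relation $P\odot R\preccurlyeq_{\rm st}Q\odot R$ is equivalent to $\mu_1*\nu\ge0$.

If it holds, then $F_1\hat\nu$ is the transform of a non-zero, non-negative measure. So $F_1>0$ on $\mathbb R$, and Lemma 4.1 gives $\Lambda\le\operatorname{wd}(\nu)$.

Conversely, let $F_1>0$ on $\mathbb R$ and $\Lambda<\infty$. Lemma 4.2 gives a function $v$ that satisfies (4.5) for $F_1$ with $A=2$. Apply Lemma 4.4 to $\mu_1$ with $W=2\Lambda+\log(b/a)$. $\square$

*Proof of Theorem 3.6.* Lemmas 3.2 and 4.1 show that 1 implies 2. Lemma 4.2 shows that 2 implies 3. To deduce 1 from 3, we add an atom to the left of $\mu$ and extend $v$ to the whole plane.

By (3.2) and the three lines theorem, $v$ is convex on $(x_0,\infty)$. Its slopes are bounded above. Fix $x_1>\max(x_0,0)$ and a subgradient $m$ of $v$ at $x_1$. Let $\beta=\max\operatorname{supp}\mu\ge0$. Choose $c$ so large that $ce^{-x}\ge2\int e^{xt}d|\mu|(t)$ for all $x\le x_1$, and put
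$$\tilde\mu=\mu+c\,\delta_{-1},\qquad\tilde F(z)=F(z)+ce^{-z}.$$
Then $\tilde F>0$ on $\mathbb R$. For $x\le x_1$ we have $|\tilde F(z)|\le3\tilde F(x)$. For $x\ge x_1$ we have $\tilde F(x)\ge ce^{-x}$, and hence $|\tilde F(z)|\le C_1e^{(\beta+1)x}\tilde F(x)$.

Let $\ell(x)=v(x_1)+1+(m-\beta-1)(x-x_1)$. Define $\tilde v(z)=\max(v(z),\ell(x))$ for $x\ge x_1$, and $\tilde v(z)=\ell(x)$ for $x<x_1$. Near the line $x=x_1$ we have $v(z)\le v(x)<\ell(x)$. So $\tilde v$ is subharmonic on $\mathbb C$, and convex with bounded slopes on $\mathbb R$. It satisfies $\tilde v(z)\le\tilde v(x)$.

For $x\ge x_1$, inequality (3.2) and the choice of $\ell$ give
$$|\tilde F(z)|\,e^{v(z)}\le2\tilde F(x)\,e^{v(x)},\qquad|\tilde F(z)|\,e^{\ell(x)}\le C_2\tilde F(x)\,e^{v(x)}.$$
Thus (4.5) holds for $\tilde F$ and $\tilde v$ with some $A$. Lemma 4.4 gives a compactly supported probability measure $\nu$ with $\tilde\mu*\nu\ge0$.

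Let $t_0=\max\operatorname{supp}\nu-\tfrac12$. On $[t_0,\infty)$ the measure $\mu*\nu$ agrees with $\tilde\mu*\nu$, so it is non-negative there. By Titchmarsh's theorem it is non-zero there. $\square$

# 5 Conditions on the Zeros of the Moment Difference

We return to $F(z)=m_z(Q)-m_z(P)$ for distinct $P,Q\in\mathcal D_b$. Zeros are counted with multiplicity.

## 5.1 A Lower Bound for Every Factor

**Theorem 5.1.** Let $I_j=(s_j-2t_j,s_j+2t_j)$, with $t_j>0$, be pairwise disjoint intervals in $(0,\infty)$. Let $n_j$ be the number of zeros of $F$ in $|z-s_j|\le t_j$. For every factor $R$ there is a constant $C$ such that, for all large $x$,
$$\frac{\log m_{2x}(R)}x\ \ge\ \frac16\sum_{I_j\subseteq(0,x)}\frac{n_j}{t_j}\ -\ C.$$
In particular, a bounded factor can exist only if $\sum_jn_j/t_j<\infty$.

*Proof.* Let $S=F\hat\nu$, and consider the convex function $L(x)=\sup_y\log|S(x+iy)|$. By Lemma 3.2 there is an $x_1>0$ such that $S>0$ and $L\le\log S+\log2$ on $(x_1,\infty)$. The discs are disjoint and the zeros are discrete. So only finitely many $j$ with $n_j>0$ have $I_j\not\subseteq(x_1,\infty)$, and we absorb these into $C$.

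For the other $j$ with $n_j>0$, the zeros in the disc come in conjugate pairs, so $n_j\ge2$. Jensen's formula on the circle of radius $2t_j$ around $s_j$ gives
$$n_j\log2\le\frac1{2\pi}\int_0^{2\pi}L(s_j+2t_j\cos\theta)\,d\theta-\log S(s_j)\le2t_j\,L''(I_j)+\log2.$$
Hence $L''(I_j)\ge n_j/(6t_j)$.

By convexity, $L''((x_1,x))\le(L(2x)-L(x))/x+O(1)$ and $L(x)\ge-O(x)$. Finally, $L(2x)\le\log m_{2x}(R)+O(x)$. Summing over $j$ proves the bound. If $R$ is bounded, its left side stays bounded. $\square$

## 5.2 A Sufficient Condition

**Theorem 5.2.** Suppose that $F(x)>0$ for all large real $x$, and that for some $\delta>0$ the zeros $\lambda$ of $F$ satisfy
$$\sum_{0<\operatorname{Im}\lambda<\delta\operatorname{Re}\lambda}\frac1{\operatorname{Im}\lambda}<\infty.$$
Then a bounded factor for $(P,Q)$ exists.

*Proof.* We decompose $\log|F|$ into elementary terms and build the function $v$ of Theorem 3.6 term by term. We may assume $\delta\le1$. Put
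$$p_\lambda(z)=\log\Bigl|\frac{(z-\lambda)(z-\bar\lambda)}{(z+\lambda)(z+\bar\lambda)}\Bigr|,\qquad q_\eta(z)=-\operatorname{Re}\Bigl(\frac1{z-i\eta}+\frac1{z+i\eta}\Bigr).$$
For $\operatorname{Re}\lambda>0$ and $\eta>0$, both functions are non-positive on $\{x>0\}$.

Choose $\rho_0\ge1$ larger than all real zeros of $F$. The function $e^{-\beta z}F(z)$, with $\beta=\max\operatorname{supp}\mu$, is bounded on $\{x>0\}$. Its canonical factorization there (see [Koo92]) gives
$$\log|F(z)|=c_1+c_2x+p_0(z)+\sum_\lambda p_\lambda(z)+\int_{\rho_0}^\infty q_\eta(z)\,d\omega(\eta).$$
The sum is over the zeros in the open first quadrant with $|\lambda|>\rho_0$, the measure $\omega$ is non-negative, and
$$\sum_\lambda\frac{\operatorname{Re}\lambda}{|\lambda|^2}+\int_{\rho_0}^\infty\frac{d\omega(\eta)}{\eta^2}<\infty.\tag{5.1}$$
The term $p_0\le0$ collects the zeros and the boundary mass in $|z|\le\rho_0$. It tends to $0$ along the positive axis, so $p_0(z)-p_0(x)\le\log2$ for large $x$.

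*Terms away from the real axis.* Let $|\lambda|=1$ and $\operatorname{Im}\lambda\ge\delta\operatorname{Re}\lambda>0$. There is a $c=c(\delta)>0$ such that the four points $\pm\lambda,\pm\bar\lambda$ have distance at least $2c(1+x)$ from every $x\ge0$. On the disc of radius $c(1+x)$ around $x$, the function $p_\lambda$ is harmonic and even in $y$, and $|p_\lambda|\le4\operatorname{Re}\lambda/c$.

For $|y|\le c(1+x)/2$, the interior estimate for second derivatives gives $p_\lambda(z)-p_\lambda(x)\le C\operatorname{Re}\lambda\cdot y^2/(1+x)^2$. For larger $|y|$, we use $p_\lambda(z)-p_\lambda(x)\le-p_\lambda(x)\le4\operatorname{Re}\lambda/c$. Put $B(z)=-\log|1+z|$, so that $B(x)-B(z)=\frac12\log(1+y^2/(1+x)^2)$. In both cases,
$$p_\lambda(z)-p_\lambda(x)\le C_\delta\operatorname{Re}\lambda\,\bigl(B(x)-B(z)\bigr).$$
The same argument gives $q_1(z)-q_1(x)\le C_\delta(B(x)-B(z))$.

In general, $p_\lambda(z)=p_{\lambda/|\lambda|}(z/|\lambda|)$ and $q_\eta(z)=q_1(z/\eta)/\eta$. We therefore put
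$$v_1(z)=C_\delta\sum_{\operatorname{Im}\lambda\ge\delta\operatorname{Re}\lambda}\frac{\operatorname{Re}\lambda}{|\lambda|}\,B\Bigl(\frac z{|\lambda|}\Bigr)+C_\delta\int_{\rho_0}^\infty B\Bigl(\frac z\eta\Bigr)\frac{d\omega(\eta)}\eta.$$
On $\{x>0\}$ we have $-|z|\le B(z)\le0$. By (5.1), $v_1$ is a non-positive harmonic function there.

*Zeros near the real axis.* Let $\lambda=s+it$ with $0<t<\delta s$. The probability density proportional to $e^{-su}\cos(tu)$ on $|u|\le\pi/(2t)$ has the transform
$$N_\lambda(z)=c_\lambda\,\frac{\cosh\bigl(\pi(z-s)/(2t)\bigr)}{(z-s)^2+t^2}.$$
Hence
$$p_\lambda(z)+\log|N_\lambda(z)|=\log c_\lambda+\log\Bigl|\cosh\frac{\pi(z-s)}{2t}\Bigr|-\log|(z+s)^2+t^2|.$$
On each vertical line in $\{x>0\}$, this is largest at $y=0$. For the last term this follows from
$$|(X+iy)^2+t^2|^2=(X^2+t^2)^2+2y^2(X^2-t^2)+y^4,\qquad X=x+s\ge t.$$
The widths $\pi/t$ are summable. So the product $N=\prod N_\lambda$ is the transform of a compactly supported probability measure.

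Now let $v=v_1+\log|N|$. Then $v(z)\le v(x)$ and $\limsup v(x)/x<\infty$. Adding the estimates above gives $\log|F(z)|+v(z)\le\log F(x)+v(x)+\log2$ for large $x$. So condition 3 of Theorem 3.6 holds. $\square$

The two theorems match when the zeros near the axis are separated.

**Corollary 5.3.** Let $F(x)>0$ for all large real $x$, and let $0<\delta\le\frac12$. Suppose that, with finitely many exceptions, the zeros $s_j+it_j$ with $0<t_j<\delta s_j$ are simple and the intervals $(s_j-2t_j,s_j+2t_j)$ are pairwise disjoint. Then a bounded factor exists if and only if $\sum_j1/t_j<\infty$.

## 5.3 Counterexamples to the Existence of Bounded Factors

It remains to show that such zeros occur.

**Lemma 5.4.** Let $1\le a<b<\infty$. Let $(\lambda_j)$ be a sequence in the open first quadrant, with repetitions allowed, such that $\sum1/|\lambda_j|<\infty$. After finitely many terms are discarded, there are distributions $P,Q$ on $[a,b]$ with $C^\infty$ densities such that $F(x)/x>0$ on $\mathbb R$, and the zeros of $F$ in $\{x>0\}$ are exactly the $\lambda_j$ and their conjugates.

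*Proof.* Put
$$E_\lambda(z)=\Bigl(1-\frac z\lambda\Bigr)\Bigl(1-\frac z{\bar\lambda}\Bigr)\Bigl(\frac{\sinh(2z/|\lambda|)}{2z/|\lambda|}\Bigr)^2.$$
With $u=y/|\lambda|$, we have $|E_\lambda(iy)|\le(1+u^2)\sin^2(2u)/(2u)^2\le1$, because $\sin^{-2}\theta\ge\theta^{-2}+\frac13$. The Phragmén–Lindelöf principle gives $|E_\lambda(z)|\le e^{4|x|/|\lambda|}$. So $E=\prod_jE_{\lambda_j}$ is the transform of a real generalized function supported in $[-d,d]$, where $d=4\sum1/|\lambda_j|$. Discarding finitely many terms makes $d$ as small as we like.

For $\eta>0$, the function
$$U(z)=(ab)^{z/2}\prod_{l\ge1}\frac{\sinh(2^{-l}\eta z)}{2^{-l}\eta z}$$
is the transform of a smooth probability density of width $2\eta$, centred at $\frac12\log(ab)$. Its zeros are purely imaginary. For small $d$ and $\eta$, the function $zU(z)E(z)$ is thus the transform of a smooth real function with integral zero and compact support in $(\log a,\log b)$.

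Let $\tau$ be the image of the corresponding signed measure under the exponential map. Let $P$ be a distribution on $[a,b]$ with a smooth density that is positive on $(a,b)$. For small $\varepsilon>0$, the measure $Q=P+\varepsilon\tau$ is a probability distribution, and $F(z)=\varepsilon zU(z)E(z)$. $\square$

In each of the following examples, $m_x(P)<m_x(Q)$ for every real $x>0$. So $P\prec_{\rm tail}Q$, and by Theorem 3.4 some factor exists.

**Example 5.5.** ***A family with a sharp threshold for the existence of a bounded factor.***

Take $\lambda_j=4^j+ij^\alpha$ with $\alpha\ge0$. By Corollary 5.3, a bounded factor exists if and only if $\alpha>1$.

Let $\alpha\le1$. By Remark 3.3, the distribution functions of $P\odot R$ and $Q\odot R$ cross infinitely often for every $R\in\mathcal D_b$, and so do all their iterated tail integrals. In particular, $P\odot R\preccurlyeq_{\rm st}Q\odot R$ fails for every bounded $R$, although $F(x)/x>0$ on all of $\mathbb R$. So the hypothesis at $\pm\infty$ in the known results on bounded catalysts cannot simply be dropped. $\square$

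**Example 5.6.** ***No zero-free region of sublinear height guarantees a bounded factor.***

Let $h\ge0$ be any function with $h(x)=o(x)$. Choose $s_j$ with $s_{j+1}\ge4s_j$, so large that $t_j=\lfloor h(s_j)\rfloor+1$ is at most $4^{-j}s_j$. Apply Lemma 5.4 to the sequence in which $s_j+it_j$ occurs $t_j$ times.

Then $F$ has no zeros in $\{x>0,\ |y|\le h(x)\}$. In Theorem 5.1 we have $n_j/t_j\ge2$ for all large $j$, so no bounded factor exists. By Theorem 5.2, a zero-free region of height $\delta x$ would have been enough, for any $\delta>0$. $\square$

**Example 5.7.** ***The moments of every factor can be forced to grow arbitrarily fast.***

Let $A_k\ge1$ be any sequence. Take $\lambda_j=4^j+it_j$, where $0<t_j\le1$ is so small that
$$\frac1{3t_j}\ge j+\max_{k<4^{j+2}}\log A_k.$$
Let $R$ be any factor. For large $j$ and $4^{j+1}\le k<4^{j+2}$, Theorem 5.1 with $x=k/2$ gives $\log m_k(R)\ge\frac k2(j+\log A_k-C)$. So $m_k(R)>A_k$ for all large $k$. $\square$

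# 6 Conclusion

Independent factors widen the sufficient conditions of [Bür21] and [BEW22], and for losses with bounded support in $[1,\infty)$ we have determined exactly which pairs they reach. Arbitrary factors reach the pairs whose real moments are eventually strictly ordered. Bounded factors reach those among them for which $\Lambda_{x_0}(F)$ is finite for some $x_0$. The second class is strictly smaller, even for smooth densities. So the tail order cannot in general be explained by a smaller likelihood of the worst outcomes, not even after compounding both losses with a bounded independent risk.

The exact criterion is a supremum over test functions, and we have reduced it to a single series only for separated zeros. Further work could look for a geometric description that covers all configurations of zeros, and for the best constant in Theorem 3.7.

# Bibliography

[AN09] G. Aubrun and I. Nechita. "Stochastic domination for iterated convolutions and catalytic majorization". *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009).

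[BE15] W. Bergweiler and A. Eremenko. "Distribution of zeros of polynomials with positive coefficients". *Ann. Acad. Sci. Fenn. Math.* 40 (2015).

[BEW22] V. Bürgin, J. Epperlein and F. Wirth. "Remarks on the tail order on moment sequences". *J. Math. Anal. Appl.* (2022). arXiv:2104.10572.

[Bür21] V. Bürgin. *Distribution-Valued Games: Overview, Analysis, and a Segmentation-Based Approach*. Bachelor thesis, University of Passau. arXiv:2103.13876.

[CR97] B. J. Cole and T. J. Ransford. "Subharmonicity without upper semicontinuity". *J. Funct. Anal.* 147 (1997).

[DE78] H. G. Diamond and M. Essén. "Functions with non-negative convolutions". *J. Math. Anal. Appl.* 63 (1978).

[Fri20] T. Fritz. "Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups". arXiv:2004.13655.

[Hör90] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. 2nd ed. Springer, 1990.

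[Koo92] P. Koosis. *The Logarithmic Integral I, II*. Cambridge University Press, 1988 and 1992.

[KV04] O. M. Katkova and A. M. Vishnyakova. "On the zeros of entire absolutely monotonic functions". *Mat. Fiz. Anal. Geom.* 11 (2004).

[LK71] W. A. J. Luxemburg and J. Korevaar. "Entire functions and Müntz–Szász type approximation". *Trans. Amer. Math. Soc.* 157 (1971), 23–37.

[MPST24] X. Mu, L. Pomatto, P. Strack and O. Tamuz. "Monotone additive statistics". *Econometrica* 92 (2024).

[Ohs88] T. Ohsawa. "On the extension of $L^2$ holomorphic functions II". *Publ. Res. Inst. Math. Sci.* 24 (1988).

[PST20] L. Pomatto, P. Strack and O. Tamuz. "Stochastic dominance under independent noise". *J. Political Economy* 128 (2020).

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[Ras+21] S. Rass, S. König, S. Schauer, V. Bürgin, J. Epperlein and F. Wirth. "On game theory using stochastic tail orders". arXiv:2108.00680.

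[RKS16] S. Rass, S. König and S. Schauer. "Decisions with uncertain consequences: a total ordering on loss-distributions". *PLoS ONE* 11 (2016).

[Tur07] S. Turgut. "Catalytic transformations for bipartite pure states". *J. Phys. A* 40 (2007).
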